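# Oracle-Efficient Online Learning without Exact ERM or Bounded Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghtalab, Han, Shetty and Yang studied online learning with an exact ERM oracle, against adaptive adversaries whose densities are at most $1/\sigma$. They obtained regret $\widetilde O(\sqrt{dT}\,\sigma^{-1/4})$ for binary classes and $\widetilde O(\sqrt{dT/\sigma})$ for real-valued classes. We prove regret $O(\sqrt{dT}\,\sigma^{-1/4})$ for both, under two weaker hypotheses.

First, the density bound can be replaced by a bound of $\ln(1/\sigma)$ on the Rényi divergence of any order $\lambda>2$. Order $2$ costs one logarithm, or nothing with exact ERM. Second, ERM can be replaced by any fixed algorithm that bounds the best correlation from above and has mean $O(\sqrt{dm})$ on $m$ randomly labeled points. Every improper agnostic learner whose outputs lie in a class of pseudo-dimension $d$ provides one.

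In this oracle model, regret of order $\sqrt T$ is impossible for every $\lambda<2$. It is also impossible if the oracle may change from round to round.

## 1 Introduction

Smoothed online learning asks the adversary to draw each instance from a distribution of density at most $1/\sigma$ with respect to a base measure $\mu$ [RST11, HRS21]. Finite VC dimension then suffices for low regret. Haghtalab, Han, Shetty and Yang [HHSY22] made this algorithmic, using an oracle for empirical risk minimization (ERM). This paper considers the following question.

> *How much smoothness, and how strong an offline algorithm, does their regret bound require?*

**The adversary.** A pointwise density bound is restrictive even for Gaussian noise. Suppose the adversary plays $N(z,I)$ in $\mathbb R^D$ with $\|z\|\le1$. The pointwise maximum of these densities has integral at least $\mathbb E_{g\sim N(0,I)}e^{\|g\|-1/2}$. So $1/\sigma\ge e^{\Omega(\sqrt D)}$ for every base measure. Yet the density ratio with respect to $N(0,I)$ has second moment at most $e$ in every dimension.

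**The oracle.** The analyses in [HHSY22] use two consequences of exact optimization: convexity of the optimal value, and the be-the-leader inequality. An improper or approximate learning algorithm need satisfy neither. Changing one label may change its output completely.

### 1.1 Main Results

Call an adversary $(\lambda,\sigma)$-smooth if each of its distributions has Rényi divergence of order $\lambda$ at most $\ln(1/\sigma)$ from $\mu$. The usual model is $\lambda=\infty$, and smaller $\lambda$ is a weaker assumption. A *certifier* is an offline algorithm that bounds the best correlation from above and is small on random labels (Definition 2.2).

| Class | Oracle | Order | Regret | Reference |
|---|---|---|---|---|
| Real | ERM | $\infty$ | $\widetilde O(\sqrt{dT}\sigma^{-1/2})$ | [HHSY22, BDGR22] |
| Binary | ERM | $\infty$ | $\widetilde O(\sqrt{dT}\sigma^{-1/4})$ | [HHSY22] |
| Both | ERM | $\lambda\ge2$ | $O(\sqrt{dT}\sigma^{-1/4})$ | Theorem 3.1 |
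| Both | Certifier | $\lambda>2$ | $O(\sqrt{dT}\sigma^{-1/4})$ | Theorem 4.1 |
| Both | Certifier | $\lambda=2$ | $O(\sqrt{dT}\sigma^{-1/4}\log T)$ | Theorem 4.1 |
| Both | Certifier | $1<\lambda<2$ | $O_{d,\sigma}(T^{\lambda/(3\lambda-2)})$ | Theorem 4.1 |
| Real | Certifier | $1<\lambda<2$ | $\Omega(T^{2\lambda/(5\lambda-2)})$ | Theorem 5.1 |

**Upper bounds.** Theorem 4.1 is the main result. Its algorithm is improper and makes polynomially many oracle calls. With exact ERM, Theorem 3.1 keeps the call counts of [HHSY22]: two per round for real-valued classes, and one per round for proper binary classification.

**Lower bounds.** Theorem 5.1 shows that $\lambda=2$ is the threshold for $\sqrt T$ regret from a certifier. Theorem 5.2 shows that an improper oracle that may consult the round number can force regret $\Omega(d^{1/4}T^{3/4})$. So Theorem 4.1 cannot follow from an argument that uses only the quality of each oracle answer.

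### 1.2 Technical Overview

**Potentials without convexity.** Our potential is the certifier's expected output on the history together with a Poisson set of randomly labeled points, called the *stock*. Extended multilinearly in the labels, it changes by exactly $s(x)+g\,b(x)$ when an example $(x,g)$ is added. Predicting with $b(x)$ cancels the second term. We call $s(x)$ the *price* of $x$. For a general certifier, prices can be large and of either sign.

**Selling stock.** The derivative of the potential with respect to the Poisson intensity at $x$ is also $s(x)$. So the learner removes stock where prices are highest. The resulting decrease covers the expected price under every permitted distribution, and the learner need not know which one the adversary uses.

**Reopening.** A stock of intensity $(k/\sigma)\mu$ lasts for $k$ rounds, during which mass at most $k$ is sold. We put the sold mass into a new copy of the potential, at cost $\sqrt{dk}$, and send each arrival to the copy with the lowest price. The total cost is $\sqrt{dk/\sigma}+(T/k)\sqrt{dk}$. Taking $k=T\sqrt\sigma$ gives the exponent $1/4$.

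### 1.3 Related Works

**Smoothed online learning.** To our knowledge, the first two rows of the table are the best previous oracle-efficient bounds for a known base measure. Block and Polyanskiy [BP23] introduced adversaries constrained by $f$-divergences. Their oracle-efficient bounds have an exponent of $T$ above $1/2$ at every finite Rényi order. Constraints of the form $\mathcal D(A)\le\varphi(\mu(A))$ appear in [BSR26].

Without access to $\mu$, Voitovych et al. [VBRS26] obtain regret $\widetilde O(d\sqrt{T/\sigma})$, and Buzaglo and Hazan [BH26] obtain $\widetilde O(\sqrt{dT})$ for i.i.d. instances. Both use ERM. Like [HHSY22], we assume sampling access to $\mu$.

**Oracles and relaxations.** Predicting by differences of a randomly completed potential goes back to Cover [Cov65]; see also [CS11, RSS12]. Convex upper bounds on the ERM value are used in [RS15], and approximation oracles for online linear optimization in [KKL09]. Certifiers are a quantitative form of the refuters of [Vad17, KL18]. We take Poissonization from [HHSY22] and the clipping reduction from [CO18, Cut20]. The new ingredient is the scheme for selling and reopening stock.

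## 2 Preliminaries

Let $\mathcal H\subseteq[-1,1]^{\mathcal X}$, and let the loss $l(\cdot,y)$ be convex and $G$-Lipschitz on $[-1,1]$. In round $t$, the adversary chooses $\mathcal D_t$ from the earlier examples and predictions, and $x_t\sim\mathcal D_t$ is revealed. The learner's prediction $\hat y_t\in[-1,1]$ and the adversary's label $y_t$ are then chosen simultaneously. The regret is

$$\mathrm{Regret}=\sum_{t=1}^T l(\hat y_t,y_t)-\inf_{h\in\mathcal H}\sum_{t=1}^T l(h(x_t),y_t).$$

Binary classification is the case $l(\hat y,y)=(1-y\hat y)/2$, where the learner outputs a sign with mean $\hat y$. Sampling from $\mu$, arithmetic and subgradients of $l$ have unit cost. We assume the usual measurability conditions, $T\ge2$ and $d\ge1$. We write $S+(x,y)$ for the multiset $S$ with one example added.

For a $[-1,1]$-valued class $\mathcal F$ of pseudo-dimension at most $d$, Dudley's integral and the packing bound of [Hau95] give

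$$\mathbb E_\epsilon\sup_{f\in\mathcal F}\sum_i\epsilon_ia_if(x_i)\le C\sqrt d\,\|a\|_2. \tag{1}$$

Here the $\epsilon_i$ are independent uniform signs and $C$ is an absolute constant.

### 2.1 Smoothness

**Definition 2.1.** For $1<\lambda<\infty$, a distribution $\mathcal D$ is *$(\lambda,\sigma)$-smooth* if it has a density $p=d\mathcal D/d\mu$ with $\int p^\lambda d\mu\le\sigma^{1-\lambda}$. It is $(\infty,\sigma)$-smooth if $p\le1/\sigma$.

With $\theta=1-1/\lambda$, Hölder's inequality gives

$$\mathcal D(A)\le(\mu(A)/\sigma)^\theta\quad\text{for all }A. \tag{2}$$

### 2.2 Certifiers

For a finite multiset $S$ of examples, let $\mathrm{cor}(S)=\sup_{h\in\mathcal H}\sum_{(x,y)\in S}yh(x)$.

**Definition 2.2.** Let $R:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. A *certifier of complexity $R$* is a randomized algorithm that maps a multiset $S$ of $\pm1$-labeled examples to a number in $[-3|S|,3|S|]$. Its expected output $V(S)$ must satisfy:

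1. $V(S)\ge\mathrm{cor}(S)$ for every $S$;
2. $\mathbb E_\epsilon V(\{(x_i,\epsilon_i)\}_{i\le m})\le R(m)$ for all $m$ and all $x_1,\dots,x_m$.

Each call uses fresh coins and keeps no state.

Extend $V$ to labels in $[-1,1]$ by independently rounding each label to a sign with that mean. The extension is affine in each label. Property 1 persists by Jensen's inequality. Property 2 says that $V(S)\le R(|S|)$ when all labels are zero.

An *agnostic learner* with sample size $N$ and excess $\varepsilon\le2$ receives $N$ i.i.d. examples from any distribution $P$ on $\mathcal X\times\{\pm1\}$. It returns $f:\mathcal X\to[-1,1]$ such that $\mathbb E_P[yf(x)]\ge\sup_h\mathbb E_P[yh(x)]-\varepsilon$ in expectation. The following is the standard passage from learning to refutation.

**Proposition 2.3.**

(a) An agnostic learner that can be run at any excess, and whose outputs lie in a fixed class of pseudo-dimension $d$, gives a certifier with $R(m)=O(\sqrt{dm})$. In particular, so does ERM over a class of pseudo-dimension $d$.

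(b) An agnostic learner with arbitrary outputs and excess at most $\sqrt{d/N}$ for all $N$ gives a certifier with $R(m)=3d^{1/3}m^{2/3}$.

*Proof.* Given $S$ of size $m\ge1$, run the learner on the uniform distribution over $S$ and output $\sum_Syf(x)+\varepsilon m$. This has property 1.

For (a), take $\varepsilon=m^{-1/2}$ and apply (1). For (b), the random labels of the unsampled examples are independent of $f$, so the expected output is at most $N+\varepsilon m$. Take $N=\lceil d^{1/3}m^{2/3}\rceil$. ∎

In (a), the learner's sample complexity affects only the running time.

### 2.3 Unbounded Predictions

**Lemma 2.4 (Clipping; cf. [CO18, Cut20]).** Let $b\in\mathbb R$ and let $\hat y$ be its projection onto $[-1,1]$. Given $y$, one can compute $g\in[-1,1]$ such that

$$l(\hat y,y)-l(u,y)\le G\,g\,(u-b)\quad\text{for all }u\in[-1,1].$$

*Proof.* Let $-G\xi$, with $|\xi|\le1$, be a subgradient at $\hat y$. The left side is at most $G\xi(u-\hat y)$. If $\xi(b-\hat y)\le0$, take $g=\xi$. Otherwise $\hat y=\operatorname{sign}\xi$, so $\xi(u-\hat y)\le0$, and we take $g=0$. ∎

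## 3 Learning with an Exact Oracle

We begin with exact optimization, where the cost of an arrival can be bounded directly. Define

$$F_t(W)=\max_{h\in\mathcal H}\Big\{\sum_{(z,\epsilon)\in W}\epsilon h(z)-\frac1G\sum_{\tau\le t}l(h(x_\tau),y_\tau)\Big\}.$$

For $\pm1$-labeled $W$, one call to the real-valued oracle of [HHSY22] evaluates $F_t(W)$. For binary classification this is ordinary ERM. In round $t$, write $h_W$ for a maximizer in $F_{t-1}(W)$. If maxima are not attained, use near-maximizers and let their error tend to zero.

In each round, draw a fresh set $\Pi$ of $\mathrm{Poi}(n)$ points from $\mu$ with uniform signs, where $n=T/\sqrt\sigma$. Consider the two rules

$$\hat y_t=\tfrac12\big[F_{t-1}(\Pi+(x_t,1))-F_{t-1}(\Pi+(x_t,-1))\big]\qquad\text{and}\qquad\hat y_t=h_\Pi(x_t).$$

Both take values in $[-1,1]$. The second is the Poissonized algorithm of [HHSY22].

**Theorem 3.1 (Regret with Exact ERM).** Let $\mathcal H$ have pseudo-dimension $d$. Against every $(2,\sigma)$-smooth adversary, the first rule has expected regret $O(G\sqrt{dT}\sigma^{-1/4})$. For binary classification, so does the second.

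*Proof.* Fix the history before round $t$. Comparing objective values shows that

$$h_{\Pi+(x,-1)}(x)\le h_\Pi(x)\le h_{\Pi+(x,1)}(x).$$

Let $\Delta(x)\ge0$ be the difference between the outer terms. Optimality also gives

$$F_{t-1}(\Pi+(x,\epsilon))-F_{t-1}(\Pi)\le\epsilon\,h_{\Pi+(x,\epsilon)}(x). \tag{3}$$

We claim that both rules satisfy

$$G^{-1}l(\hat y_t,y_t)+F_t(\Pi)-F_{t-1}(\Pi)\le\Delta(x_t). \tag{4}$$

For the first rule, let $-G\xi$ be a subgradient at $\hat y_t$, with $|\xi|\le1$. Then

$$G^{-1}l(\hat y_t,y_t)+F_t(\Pi)\le F_{t-1}(\Pi+(x_t,\xi))-\xi\hat y_t\le\tfrac12\sum_{\epsilon=\pm1}F_{t-1}(\Pi+(x_t,\epsilon)),$$

where the second step uses convexity in $\xi$. Now apply (3). For the second rule, (3) bounds the left side of (4) by $y_t[h_{\Pi+(x_t,y_t)}(x_t)-h_\Pi(x_t)]\le\Delta(x_t)$.

The Mecke formula [LP17] states that a Poisson process of intensity $\nu$ satisfies $\mathbb E\sum_{u\in\Pi}\phi(u,\Pi)=\int\mathbb E\,\phi(u,\Pi+u)\,d\nu(u)$ for integrable $\phi$. Let $p$ be the density of $\mathcal D_t$. The formula and (1) give

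$$\mathbb E\Delta(x_t)=\frac2n\,\mathbb E\sum_{(z,\epsilon)\in\Pi}\epsilon\,p(z)h_\Pi(z)\le\frac{2C\sqrt d}{n}\Big(n\int p^2d\mu\Big)^{1/2}\le2C\sqrt{\frac d{n\sigma}}.$$

Given the history, $\Pi$ is independent of $(x_t,y_t)$, so the expectations of (4) telescope. Moreover $\mathbb EF_0(\Pi)\le C\sqrt{dn}$ and $\mathbb E_\Pi F_T(\Pi)\ge-G^{-1}\inf_h\sum_tl(h(x_t),y_t)$. The expected regret is therefore at most

$$CG\big(\sqrt{dn}+2T\sqrt{d/(n\sigma)}\big)=3CG\sqrt{dT}\sigma^{-1/4}.\qquad∎$$

## 4 Smoothed Online Learning from a Certifier

**Theorem 4.1 (Main Theorem).** Suppose $\mathcal H$ has a certifier of complexity $R(m)=\sqrt{dm}$. For all $\lambda\in(1,\infty]$ and $\sigma\in(0,1]$, there is an algorithm that accesses $\mathcal H$ only through the certifier, uses $\mathrm{poly}(T)$ time and calls, and against every $(\lambda,\sigma)$-smooth adversary satisfies

$$\mathbb E[\mathrm{Regret}]\le C_\lambda G\cdot\begin{cases}\sqrt{dT}\,\sigma^{-1/4},&2<\lambda\le\infty,\\ \sqrt{dT}\,\sigma^{-1/4}\log T,&\lambda=2,\\ T\,\big(d/(T\sqrt\sigma)\big)^{\frac{2(\lambda-1)}{3\lambda-2}},&1<\lambda<2.\end{cases}$$

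The constant $C_\lambda$ depends only on $\lambda$.

We derive this from a bound for arbitrary $R$ and a layered smoothness condition. Let $w_0,\dots,w_J\in[0,1]$, with $J\ge1$, and let $K_1,\dots,K_J\ge1$ be powers of two. Suppose that every $\mathcal D_t$ satisfies

$$\mathcal D_t(A)\le w_0+\sum_{j=1}^Jw_j\min\{1,K_j\mu(A)\}\quad\text{for all }A. \tag{5}$$

**Theorem 4.2 (Layered Bound).** Given a certifier of complexity $R$ and integers $k_1,\dots,k_J\in[T]$, Algorithm 1 satisfies, under (5),

$$\mathbb E[\mathrm{Regret}]\le G\Big[R\Big(\sum_{j=1}^Jw_jK_jk_j\Big)+\sum_{j=1}^J\frac T{k_j}R(w_jk_j)+w_0T+14\Big].$$

Its running time and number of calls are polynomial in $T$, $J$ and $\bar K=\max_jK_j$.

For ordinary $\sigma$-smoothness, use $w_0=0$ and one layer with $w_1=1$ and $1/\sigma\le K_1<2/\sigma$. If $R(m)=cm^\beta$ with $c\ge1$ and $0<\beta<1$, the choice $k_1=\lceil T\sigma^\beta\rceil$ gives regret $O(GcT^\beta\sigma^{-\beta(1-\beta)})$. (When $T\sigma^\beta<1$, this follows from the trivial bound $2GT$.) The reduction therefore preserves the certifier's exponent. For the unrestricted learners of Proposition 2.3(b), it gives $O(Gd^{1/3}T^{2/3}\sigma^{-2/9})$.

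### 4.1 The Algorithm

Set

$$n=\sum_{j=1}^Jw_jK_jk_j,\quad L=\lceil T(n+JT)\rceil,\quad\Lambda=3L,\quad\alpha=\frac1{JT},\quad\delta=\frac1{\Lambda J^2T}.$$

Let $U(S)=V(S)$ if $|S|\le L$, and $U(S)=T$ otherwise. Then $|U|\le\Lambda$, and $U$ is affine in each label. Also $U(S)\ge\mathrm{cor}(S)$ whenever $S$ has at most $T$ nonzero labels.

The learner draws a private *pool* $z_1,\dots,z_M$ i.i.d. from $\mu$, with empirical measure $\hat\mu$. The size $M$ is a multiple of $\bar K$, fixed in Lemma 4.5.

An *account* is a pair $(S,\nu)$, where $S$ is a multiset of examples and $\nu\in\mathbb R_{\ge0}^M$ is its stock. Let $\Pi_\nu$ contain $\mathrm{Poi}(\nu_i)$ copies of $(z_i,0)$, independently over $i$. The account's value is

$$\Phi(S,\nu)=\mathbb E\,U(S\cup\Pi_\nu).$$

By the certifier properties, concavity of $R$ and Markov's inequality,

$$\Phi(S,\nu)\ge\mathrm{cor}(S)\ \text{ if }|S|\le T,\qquad\Phi(\emptyset,\nu)\le R(\|\nu\|_1)+T\|\nu\|_1/L. \tag{6}$$

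For an account $a=(S_a,\nu_a)$, define its *price* and *slope* by

$$s_a(x)=\Phi(S_a+(x,0),\nu_a)-\Phi(S_a,\nu_a),$$

$$b_a(x)=\tfrac12\big[\Phi(S_a+(x,1),\nu_a)-\Phi(S_a+(x,-1),\nu_a)\big].$$

Since $\Phi$ is affine in each label, for every $g\in[-1,1]$,

$$\Phi(S_a+(x,g),\nu_a)-\Phi(S_a,\nu_a)=s_a(x)+g\,b_a(x). \tag{7}$$

Each price or slope is the mean of a variable bounded by $2\Lambda$ that can be sampled with two certifier calls. To estimate a batch of $B$ such numbers, we average $O(\Lambda^2\alpha^{-2}\log(2B))$ fresh samples for each. By Hoeffding's inequality, the largest error $e$ in the batch then has conditional expectation at most $\alpha$.

**Algorithm 1.** For each layer $j\in[J]$ and index $i\in[M]$, create $k_j/\delta$ *tokens* at $i$, each of mass $\delta w_jK_j/M$. An account's stock at $i$ is the total mass of the tokens it holds there. Start with one account, which holds all tokens and no examples. In round $t$:

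1. Draw a fresh $\rho\in\{0,\dots,\delta^{-2}\}$ with $\Pr[\rho\ge r]=(1+\delta)^{-r}$ on this range. Perform the following *sale step* $\rho$ times.
   - Estimate every $s_a(z_i)$, and put $\hat s=\min_a\hat s_a$.
   - For each $j$, select the $M/K_j$ indices with the largest $\hat s(z_i)$. At each selected index with $\hat s(z_i)>0$, remove one layer-$j$ token from any account that holds one there.
   - For each $j$, check whether the total number of sale steps so far is a multiple of $k_j/\delta$. If so, open an account with no examples and give it all currently removed layer-$j$ tokens.
2. Receive $x_t$. Estimate every $s_a(x_t)$ and $b_a(x_t)$. Let $a$ minimize $\hat s_a(x_t)$.
3. If $\hat s_a(x_t)>1$, predict $0$ and call the round *skipped*.
4. Otherwise, let $\hat b_t$ be the estimate of $b_a(x_t)$ rounded to the nearest multiple of $1/T$. Predict its projection onto $[-1,1]$. After seeing $y_t$, add $(x_t,g_t)$ to $S_a$, where $g_t$ is given by Lemma 2.4.

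A required token always exists. Each sale step removes at most one layer-$j$ token per index, and all removed layer-$j$ tokens return every $k_j/\delta$ steps. There are at most $T\delta^{-2}$ sale steps, and hence at most $\bar a=1+JT/\delta$ accounts.

### 4.2 Regret Analysis: Proof of Theorem 4.2

We track

$$Y=\sum_a\Phi(S_a,\nu_a)-\sum_{t\text{ not skipped}}g_t\hat b_t+\#\{\text{skipped rounds}\},$$

where the last two terms cover the rounds played so far. A skipped round costs at most $G$ against any hypothesis. The other rounds are partitioned among the accounts. Lemma 2.4 and (6) therefore give

$$\mathrm{Regret}\le G\,Y_{\mathrm{final}}. \tag{8}$$

At any moment, let $s=\min_as_a$, and let $f$ be the pointwise projection of $s$ onto $[0,1]$. For a probability measure $P$, define

$$\mathrm{top}^P_K(f)=\int_0^1\min\{1,K\,P(f>u)\}\,du=\min_{\tau\in[0,1]}\Big\{\tau+K\int(f-\tau)_+\,dP\Big\}. \tag{9}$$

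For $P=\hat\mu$ and $K$ dividing $M$, this is the average of the $M/K$ largest values $f(z_i)$. Put

$$\pi=\sum_{j=1}^Jw_j\,\mathrm{top}^{\hat\mu}_{K_j}(f)\in[0,J].$$

The following lemmas show that a sale step earns about $\delta\pi$, and that an arrival costs at most about $w_0+\pi$.

**Lemma 4.3 (Sales).** Apart from the opening of accounts, a sale step with estimation error $e$ changes $Y$ by at most $-\delta\pi+3\delta Je+2\Lambda\delta^2J^2$.

**Lemma 4.4 (Arrivals).** Steps 2–4, with estimation error $e$, change $Y$ by at most $f(x_t)+3e+1/T$.

**Lemma 4.5 (The Pool).** For some $M=\mathrm{poly}(T,J,\bar K)$, the state at each arrival satisfies $\mathbb Ef(x_t)\le w_0+\mathbb E\pi+3/T$.

*Proof of Theorem 4.2.* Prices move as stock is sold, and the random number of sale steps compensates for this. Fix a round and imagine running all $\delta^{-2}$ sale steps, independently of $\rho$. Let $\pi_r$ be the value of $\pi$ after $r$ of them.

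For $r<\delta^{-2}$ we have $\Pr[\rho=r]=\delta\Pr[\rho>r]$. Bernoulli's inequality gives $\Pr[\rho=\delta^{-2}]\le\delta$. Hence

$$\mathbb E\pi_\rho\le\delta\,\mathbb E\sum_{r<\rho}\pi_r+\delta J. \tag{10}$$

Since $\mathbb E\rho\le1/\delta$, Lemma 4.3 bounds the expected change from this round's sales by

$$-\delta\,\mathbb E\sum_{r<\rho}\pi_r+3J\alpha+2\Lambda\delta J^2=-\delta\,\mathbb E\sum_{r<\rho}\pi_r+\frac5T.$$

Lemmas 4.4 and 4.5 bound the expected change from the arrival by $w_0+\mathbb E\pi_\rho+7/T$. By (10) and $\delta J\le1/T$, the two changes sum to at most $w_0+13/T$.

It remains to count the openings. The first account has mass $n$. The expected number of sale steps is at most $T/\delta$. So layer $j$ opens at most $T/k_j$ accounts in expectation, each of mass at most $w_jk_j$. By (6), the expected sum of the initial values of all accounts is at most

$$R(n)+\sum_j\frac T{k_j}R(w_jk_j)+\frac{T(n+JT)}L.$$

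The last term is at most $1$. Adding $w_0T+13$ and applying (8) proves the bound. All loop lengths, sample sizes and input sizes are polynomial in $T,J,\bar K$. ∎

#### 4.2.1 Revenue from a Sale: Proof of Lemma 4.3

For bounded $\phi$ and $N\sim\mathrm{Poi}(v)$, we have $\frac d{dv}\mathbb E\phi(N)=\mathbb E[\phi(N+1)-\phi(N)]$. So the derivative of $\Phi(S_a,\cdot)$ at $\nu_a$ in coordinate $i$ is $s_a(z_i)$. All second derivatives are at most $4\Lambda$ in absolute value.

By Taylor's theorem, removing stock $\eta_a$ from account $a$ changes its value by at most

$$-\sum_i\eta_a(i)s_a(z_i)+2\Lambda\|\eta_a\|_1^2.$$

Since $\sum_a\|\eta_a\|_1\le\delta J$, the quadratic terms total at most $2\Lambda\delta^2J^2$.

For the linear terms, use $s_a\ge s$. On the pool we have $|\hat s-s|\le e$, and therefore

$$s(z_i)\,\mathbf 1\{\hat s(z_i)>0\}\ge f(z_i)-e.$$

The indices selected for layer $j$ have average $f$-value at least $\mathrm{top}^{\hat\mu}_{K_j}(f)-2e$. So layer $j$ contributes at most $-\delta w_j(\mathrm{top}^{\hat\mu}_{K_j}(f)-3e)$. Sum over $j$. ∎

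#### 4.2.2 Cost of an Arrival: Proof of Lemma 4.4

If the round is skipped, then $s(x_t)>1-e$, and the change is $1\le f(x_t)+e$.

Otherwise, the chosen account satisfies

$$s_a(x_t)\le\min\{1,s(x_t)+e\}+e\le f(x_t)+2e.$$

By (7), the change in $Y$ is $s_a(x_t)+g_t(b_a(x_t)-\hat b_t)$. The second term is at most $e+1/T$. ∎

#### 4.2.3 Generalization from the Pool: Proof of Lemma 4.5

The function $f$ depends on the whole pool. We approximate it by a function that depends on few pool points, using Maurey's sampling argument, and then apply a compression bound.

**Possible instances.** A prediction takes at most $2T+1$ values. We may therefore draw the adversary's moves in advance for every possible sequence of predictions. This gives a set $X^*$ of at most $(2T+1)^T$ instances. It is independent of the pool and contains every realized $x_t$.

**Sparse approximation.** Let $W$ range over multisets of items $(z_i,0)$ and $(x,\pm1)$ with $x\in X^*$. Put

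$$\phi_W(x)=U(W+(x,0))-U(W).$$

Then $|\phi_W|\le2\Lambda$, and $\phi_W=0$ when $|W|>L$. Rounding the labels in $S_a$ and drawing $\Pi_{\nu_a}$ expresses $s_a$ as a convex combination of these functions.

Average $q=(4\bar a\Lambda\bar K/\alpha)^2$ independent draws from this combination to obtain $\tilde s_a$. At each point, $\mathbb E|\tilde s_a-s_a|\le2\Lambda/\sqrt q$. Let $\tilde f$ be the projection of $\min_a\tilde s_a$ onto $[0,1]$. For some outcome of the draws,

$$\|\tilde f-f\|_{L_1(\mu)}+\|\tilde f-f\|_{L_1(\hat\mu)}\le4\bar a\Lambda/\sqrt q=\alpha/\bar K. \tag{11}$$

**Counting.** Consider all functions $\psi=(\tilde f-\tau)_+$ with $\tilde f$ of this form and $\tau\in\{0,\alpha,\dots,1\}$. Each is described by $\tau$ and the indices of at most $D=\bar aqL$ items. The number of descriptions is at most

$$\mathcal N=(JT+1)\big(M+2(2T+1)^T+2\big)^D.$$

Fix a description, and condition on $X^*$ and the pool points it names. The function $\psi$ is now fixed, with values in $[0,1]$, and the other pool points are i.i.d. from $\mu$. The named points contribute at most $D/M$ to $\int\psi\,d(\mu-\hat\mu)$. The rest contribute a centered sub-Gaussian variable with variance proxy $1/(4M)$. Hence $\Gamma=\max_\psi\int\psi\,d(\mu-\hat\mu)\ge0$ satisfies

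$$\mathbb E\Gamma\le\frac DM+\sqrt{\frac{\ln\mathcal N}{2M}}.$$

As $D$ does not depend on $M$, a polynomially large $M$ makes this at most $\alpha/\bar K$.

**Conclusion.** Take a minimizing $\tau$ in (9) for $\hat\mu$ and $f$, and round it up to a multiple of $\alpha$. Using this value for $\mu$, together with (11), gives

$$\mathrm{top}^\mu_{K_j}(f)\le\mathrm{top}^{\hat\mu}_{K_j}(f)+2\alpha+\bar K\Gamma.$$

Applying (5) to the level sets of $f$ gives $\int f\,d\mathcal D_t\le w_0+\sum_jw_j\mathrm{top}^\mu_{K_j}(f)$. Given the history and the learner's state, $x_t$ has law $\mathcal D_t$. Thus $\mathbb Ef(x_t)\le w_0+\mathbb E\pi+3J\alpha$, and $3J\alpha=3/T$. ∎

### 4.3 Completing the Proof of Theorem 4.1

Let $K$ be the least power of two with $K\ge1/\sigma$. Put $\theta=1-1/\lambda$ and $\varepsilon=\sqrt{d/T}\,K^{1/4}$. If $\varepsilon>1/2$, always predicting $0$ suffices. Otherwise, set

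$$J=\Big\lfloor\frac{\log_2(1/\varepsilon)}{1/4+\theta/2}\Big\rfloor\ge1,\qquad w_0=2^{-J\theta},\qquad K_j=2^jK,\quad w_j=2^{-(j-1)\theta}\quad(j\in[J]).$$

We check (5). If $K\mu(A)\le2^{-J}$, then (2) gives $\mathcal D_t(A)\le w_0$. Otherwise, let $j\ge1$ be least with $K\mu(A)>2^{-j}$. Then $\mathcal D_t(A)\le w_j$ and $K_j\mu(A)>1$.

Since $K_J^{1/4}\le K^{1/4}/\varepsilon\le\sqrt T$, every $K_j$ is at most $T^2$. So the running time is $\mathrm{poly}(T)$, and $k_j=\lceil T/\sqrt{K_j}\rceil$ is at most $2T/\sqrt{K_j}$. With these periods, Theorem 4.2 and subadditivity of the square root give

$$\frac{\mathbb E[\mathrm{Regret}]}{GT}=O\Big(\varepsilon\sum_{j=1}^J2^{j(1/4-\theta/2)}+2^{-J\theta}+\frac1T\Big).$$

We have $1/T\le\varepsilon$, and the choice of $J$ gives $2^{-J\theta}\le2\varepsilon\,2^{J(1/4-\theta/2)}$. So the first term dominates. It is

- $O_\lambda(\varepsilon)$ when $\theta>1/2$;
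- $O(\varepsilon\log T)$ when $\theta=1/2$;
- $O_\lambda(\varepsilon^{4\theta/(1+2\theta)})$ when $\theta<1/2$.

Finally, $4\theta/(1+2\theta)=4(\lambda-1)/(3\lambda-2)$. ∎

## 5 Discussion, Additional Results, and Open Problems

**Lower bounds.** In both results below, the loss is $(1-y\hat y)/2$, the base measure is uniform on a finite set, and the learner accesses $\mathcal H$ only through the stated oracle. The proofs are in Appendix A.

**Theorem 5.1 (Order Two Is the Threshold).** Fix $1<\lambda<2$ and $c\ge1$, and let $T$ be sufficiently large. For every algorithm making at most $T^c$ calls, there are a class, a certifier of complexity $O(\sqrt{m\log T})$, and a $(\lambda,2^{-\lambda/(\lambda-1)})$-smooth adversary that force expected regret $\Omega(T^{2\lambda/(5\lambda-2)})$. This exponent exceeds $1/2$.

**Theorem 5.2 (The Oracle Must Be Fixed).** There is an absolute constant $C'$ such that the following holds whenever $C'\log(TQ)\le d\le T$. For every algorithm making at most $Q\ge1$ calls, there are a binary class, an adversary with $\sigma=1$, and an oracle that force expected regret $\Omega(d^{1/4}T^{3/4})$. On every input $S$, the oracle returns a function $g$ with $\sum_Syg(x)\ge\mathrm{cor}(S)$, from a fixed class of size at most $2^d$. Its choice may depend on the round.

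If that oracle did not depend on the round, it would give a certifier, and Theorem 4.1 would give regret $O(\sqrt{dT})$.

**Open questions.**

1. For $1<\lambda<2$, the exponents in Theorems 4.1 and 5.1 do not match. What is the correct exponent? Our lower bound concerns certifiers and makes no claim about exact ERM.
2. Is the logarithm at $\lambda=2$ necessary for certifiers?
3. The polynomial running time of Algorithm 1 has high degree. How few certifier calls suffice?

## Appendix A. Proofs of the Lower Bounds

Both proofs construct a random instance. A fixed hard instance follows by averaging.

### A.1 Proof of Theorem 5.1

The construction hides future blocks behind decreasing offsets, in the spirit of [Nem94] and the hidden chains of [HK16].

**The instance.** Put $\theta=1-1/\lambda$ and $u=\lceil(c+2)\ln T\rceil$. Let $B$ be the largest integer with $B^{3+2\theta}u\le T$. Set $K=B^2$, $k=Ku$, $w=K^{-\theta}$ and $\mathcal X=[T^3]\times[K]$.

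Independently for each $b\in[B]$, let $A_b$ contain one uniformly random point from each of the $T^3$ rows. Let $g_b$ take independent uniform signs on $A_b$ and vanish elsewhere. The class is $\{h\}$, where $h=B^{-1}\sum_bg_b$.

There are $B$ blocks of $\lfloor k/w\rfloor$ rounds. In block $b$, each round is *active* with probability $w$. Its instance is then uniform on $A_b$, with label $g_b(x_t)$. All other rounds, including those after the last block, have a uniform instance and an independent uniform label. The density satisfies $\|p\|_\lambda\le1+wK^\theta=2$, which is the required smoothness.

**The certifier.** Given $S$, let $v(x)$ be the sum of its labels at $x$. Define

$$N_b(v)=\min\{\|v'\|_1+4\sqrt k\,\|v''\|_2:\ v'+v''=v\mathbf 1_{A_b}\},\qquad N_{B+1}=0,$$

$$E_b(v)=\sum_{a<b}\langle v,g_a\rangle+N_b(v)+12(B+1-b)\sqrt u\,\|v\|_2.$$

The certifier returns $\min\{|S|,\,B^{-1}\max_{b\le B+1}E_b(v)\}$. This is nonnegative because $E_1\ge0$. It is at least $\mathrm{cor}(S)$ because $E_{B+1}(v)=B\langle v,h\rangle$. On $m$ random labels its expectation is at most

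$$B^{-1}\big(B\sqrt m+4\sqrt{km}+12B\sqrt{um}\big)\le17\sqrt{um}.$$

**An ideal game.** During block $b$, restrict the maximum to indices at most $b$. The learner's view then depends on the construction only through $g_{<b}$, $A_b$ and the revealed signs of $g_b$. By Chernoff's bound, at most $4k$ signs are revealed in the block, except with probability $e^{-2k}$.

Fix a query made while at most $4k$ signs are revealed. The case $v=0$ is trivial, so normalize $\|v\|_2=1$. Each of the following estimates fails with conditional probability at most $2e^{-2u}$.

1. $\langle v,g_b\rangle\le N_b(v)$. Take an optimal split $v'+v''$. The revealed signs contribute at most $2\sqrt k\|v''\|_2$ to $\langle v'',g_b\rangle$. By Hoeffding's inequality, the others contribute at most $2\sqrt u\|v''\|_2\le2\sqrt k\|v''\|_2$.
2. $\langle v,g_a\rangle\le2\sqrt u$ for a given $a>b$. This is Hoeffding's inequality.
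3. $N_a(v)\le10\sqrt u$ for a given $a>b$. Call $x$ heavy if $v(x)^2>1/k$. Consider the number of heavy points in $A_a$, and $k$ times the sum of $v(x)^2$ over the other points of $A_a$. Each is a sum of independent $[0,1]$ variables with total mean at most $u$, so each is at most $4u$ except with probability $e^{-2u}$. Splitting accordingly gives $N_a(v)\le2\sqrt u+8\sqrt u$.

Together these imply $E_{a+1}(v)\le E_a(v)$ for all $a\ge b$, so the restriction does not change the answer. By a union bound, the real and ideal games agree with probability at least $1-1/T$.

**The regret.** In the ideal game, each label is uniform given the learner's view, unless an active instance repeats within its block. Such a repeat has probability at most $T^{-2}$ per round. Hence $\mathbb E\sum_ty_t\hat y_t$ is at most $1$ in the ideal game, and at most $3$ in the real game.

The comparator has expected correlation $1/B$ in each active round and $0$ in the others, for a total of at least $k-1$. The expected regret is at least $(k-4)/2=\Omega(T^{2/(3+2\theta)})$, and $2/(3+2\theta)=2\lambda/(5\lambda-2)$. ∎

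### A.2 Proof of Theorem 5.2

**The instance.** Let $|\mathcal X|=T^3$, $B=\lceil\sqrt{T/d}\rceil$, $\gamma=1/(4\sqrt B)$ and $W=\lceil2^{d/2}\rceil$. Draw $h$ uniformly from $\{\pm1\}^{\mathcal X}$, and let $\mathcal H=\{h\}$. Given $h$, draw independent signs $g_b(x)$ with mean $\gamma h(x)$, for all $b\in[B]$ and $x\in\mathcal X$.

Divide time into $B$ blocks of length at most $2T/B$. In block $b$, instances are uniform and labeled by $g_b$. We may condition on all instances being distinct. This changes their law by at most $1/T$ in total variation, and the expected regret by $O(1)$.

**The oracle.** Let $\mathcal G_b$ consist of $W$ independent draws from the conditional law of $h$ given $g_{<b}$. In block $b$, the oracle returns the lexicographically first maximizer of the correlation in $\mathcal G_b\cup\{h\}$. Its range has size at most $BW+1\le2^d$. The *ideal* oracle uses $\mathcal G_b$ alone.

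Consider the game that uses the ideal oracle before block $b$ and the real oracle during block $b$. The two oracles can disagree only if an answer is $h$ and $h\notin\mathcal G_b$.

Suppose first that the labels of block $b$ are replaced by independent uniform signs. Condition on the past, $g_{<b}$, the block's examples, the learner's coins and the multiset $\mathcal G_b\cup\{h\}$. The answers are then determined, while $h$ is uniform among the $W+1$ entries. So a disagreement has probability at most $Q/W$.

The true labels have likelihood ratio $\prod_t(1+\gamma y_th(x_t))$ with respect to the uniform ones. Its second moment is at most $e^{2\gamma^2T/B}\le e^{d/8}$. By Cauchy–Schwarz and a union bound over blocks, the real and ideal games differ with probability at most $B\sqrt{e^{d/8}Q/W}$. This is at most $1/T$ when $C'$ is large.

**The regret.** Consider a round of block $b$ in the ideal game. Given the learner's view and $g_{<b}$, the label has mean $\gamma\,\mathbb E[h(x_t)\mid g_{<b}(x_t)]$.

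The expected absolute value of $\mathbb E[h(x_t)\mid g_{<b}(x_t)]$ is the total variation distance between $b-1$ independent signs of mean $\gamma$ and $b-1$ of mean $-\gamma$. By the Bhattacharyya bound, it is at most

$$\sqrt{1-(1-\gamma^2)^{b-1}}\le\gamma\sqrt B=1/4.$$

So the learner's expected correlation is at most $\gamma/4$ per round, while that of $h$ is $\gamma$. The expected regret is at least $3\gamma T/8-O(1)=\Omega(d^{1/4}T^{3/4})$. ∎
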